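\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\D}{\mathcal D}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of the Limit Theorem for the Partial Mean Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in regression is whether covariates $W$ help to predict the mean of a response $Y$ once covariates $Z$ are known. Cai, Guo and Zhong answered it with a test based on machine learning and data splitting, and derived its limiting distributions under the null hypothesis, local alternatives and fixed alternatives. We give a short proof of their theorem under the same assumptions. The test statistic is exactly the sample variance of the fitted values plus the square of the mean residual. Both terms are squared seminorms, so the triangle inequality removes the estimation errors under all three hypotheses at once. Only the classical limit theorems for sample means are then needed. The argument also covers the power enhanced statistic, distributions that vary with the sample size, and the special case without $Z$.
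\end{abstract}

\section{Introduction}

In many regression problems some covariates are known to matter, and one has to decide whether the others add anything. Let $Y$ be a real response and let $X=(Z^\top,W^\top)^\top$, where $Z$ collects the known covariates. The hypotheses are
\begin{equation}\label{hyp}
H_0:\ \E(Y|X)=\E(Y|Z)\qquad\mbox{versus}\qquad H_1:\ \E(Y|X)\neq\E(Y|Z).
\end{equation}
The classical tests of \cite{fanli} and \cite{delgado} use kernel smoothing and are suited to covariates of low dimension.

More recent tests estimate the conditional means by machine learning. Their common difficulty is that the natural statistic degenerates under $H_0$. \cite{dai} perturbed the statistic with noise, \cite{williamson} estimated two prediction errors on separate subsamples, and \cite{lundborg} tested along an estimated projection. For other approaches, see \cite{zhang} and \cite{lee}. \cite{cgz} introduced the partial mean independence test (pMIT), which uses a large training sample and a smaller testing sample. Their main result, Theorem 2.1, gives a chi-squared limit under $H_0$, a shifted chi-squared limit under local alternatives, and a normal limit under fixed alternatives.

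In this paper, we give a short proof of that theorem. A direct approach writes each summand of the statistic in terms of the signal, the noise and two estimation errors. Squaring then produces four squares and six cross products, whose orders depend on the hypothesis. We use instead an exact identity for the statistic itself, which has three advantages. Firstly, the two components in the identity are orthogonal, so there is no cross product between them. Secondly, one deterministic inequality handles the estimation errors under every hypothesis, including the error in the variance estimator. Thirdly, the null and local limits come from a single computation, which also shows why the local limit is shifted rather than noncentral.

The closest earlier work is that of \cite{cgz}. The statistic and the theorem are theirs. So is the explanation, in their Section 2.1, that under $H_0$ the unbalanced split makes the fitted values negligible and leaves a squared sample mean. A larger training sample was used for a similar purpose by \cite{dai}. The proof of \cite{cgz} is in a supplement that we have not been able to consult, so our comparison is with their main text and with the direct approach above. We know of no other proof. Our two tools, the variance decomposition and the reverse triangle inequality, are textbook facts. The latter was applied to a different variable importance problem by \cite{morzywolek}.

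Section 2 states the identity, the theorem and two extensions. Section 3 treats the special case without $Z$, and Section 4 concludes. All proofs are given in the supplementary materials at the end of the paper.

\section{Partial Mean Independence Test (pMIT)}

\subsection{Test statistic and its asymptotic distributions}

We first recall the construction of \cite{cgz}. Write
\[
m(X)=\E(Y|X),\qquad h(Z)=\E(Y|Z),\qquad g(X)=m(X)-h(Z),
\]
so that $H_0$ says $g=0$. The two regression errors are $\epsilon=Y-m(X)$ and $\eta=Y-h(Z)=g+\epsilon$, where we drop arguments when no confusion can arise. Since $\E(g|Z)=0$ and $\E(\epsilon|X)=0$,
\begin{equation}\label{moments}
\E(g)=\E(\epsilon)=0,\qquad \sigma^2_{Y|Z}:=\E(\eta^2)=\E(g^2)+\E(\epsilon^2).
\end{equation}

An i.i.d.\ sample is divided into independent parts $\D_1$ and $\D_2$ of sizes $n^\gamma$ and $n$. Estimators $\hat h$ and $\hat g$ are trained on $\D_1$ by any method. The statistics are
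\begin{gather*}
T_n=\frac1n\sum_{i\in\D_2}\Big[\hat g(X_i)-\frac1n\sum_{j\in\D_2}\{Y_j-\hat h(Z_j)\}\Big]^2,\\
\hat\sigma^2_{Y|Z}=\frac1n\sum_{i\in\D_2}\{Y_i-\hat h(Z_i)\}^2,\qquad V_n=\frac{nT_n}{\hat\sigma^2_{Y|Z}},
\end{gather*}
with $V_n$ defined arbitrarily if $\hat\sigma_{Y|Z}=0$.

For a function $u$ of $(X,Y)$, possibly depending on the data, denote its mean, norm and standard deviation over $\D_2$ by
\[
P_nu=\frac1n\sum_{i\in\D_2}u(X_i,Y_i),\qquad \|u\|_n=(P_nu^2)^{1/2},\qquad S_n(u)=\|u-P_nu\|_n .
\]
Let $\hat\eta=Y-\hat h(Z)$ and $\hat\epsilon=\hat\eta-\hat g(X)$ be the residuals, and let
\[
R_n=\|\hat g-g\|_n+\|\hat h-h\|_n
\]
be the total estimation error. The following proposition involves no probability.

\begin{proposition}\label{prop}
For every sample and all functions $\hat g$ and $\hat h$,
\begin{equation}\label{identity}
T_n=S_n^2(\hat g)+(P_n\hat\epsilon)^2.
\end{equation}
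Moreover, each of $|S_n(\hat g)-S_n(g)|$, $|P_n\hat\epsilon-P_n\epsilon|$ and $\big|\hat\sigma_{Y|Z}-\|\eta\|_n\big|$ is at most $R_n$.
\end{proposition}

The estimators are assumed to satisfy the condition of \cite{cgz}. In it, $X$ is a new observation and the expectation also averages over $\D_1$.
\begin{itemize}
\item[(C1)] There are constants $a\in(0,1)$ and $c>0$ such that $\E[\{\hat h(Z)-h(Z)\}^2]$ and $\E[\{\hat g(X)-g(X)\}^2]$ are both at most $cn^{-\gamma a}$.
\end{itemize}

As usual, the law of $(X,Y)$ does not depend on $n$ under $H_0$ or a fixed alternative. Under a local alternative, $Y=h(Z)+\delta(X)/\sqrt n+\epsilon$, where $\delta$ and the law of $(X,\epsilon)$ do not depend on $n$. In that case $\sigma^2_{Y|Z}=\E(\epsilon^2)+\E(\delta^2)/n$, and inside a limiting distribution it stands for its limit $\E(\epsilon^2)$. Section 2.2 allows all these laws to vary with $n$.

\begin{theorem}[\citealp{cgz}, Theorem 2.1]\label{thm}
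Let $0<c_Y<\sigma^2_{Y|Z}<C_Y<\infty$ for constants $c_Y$ and $C_Y$, and let (C1) hold with $\gamma>1/a$.
\begin{itemize}
\item[1.] If $H_0$ holds, then $V_n\dto\chi^2(1)$.
\item[2.] If $g(X)=\delta(X)/\sqrt n$ with $0<\E[\delta^2(X)]<\infty$, then
\[
V_n\dto\chi^2(1)+\sigma^{-2}_{Y|Z}\E[\delta^2(X)].
\]
\item[3.] If the alternative is fixed and $\E[g^4(X)]<\infty$, then
\[
\sqrt n\,\big(T_n-\E[g^2(X)]\big)\dto N\big(0,\Var[g^2(X)]\big).
\]
\end{itemize}
\end{theorem}

Identity (\ref{identity}) explains the form of these limits. The mean residual supplies the $\chi^2(1)$ variable. It carries no signal, because $\E(\epsilon)=0$ under every hypothesis. The signal enters through the sample variance alone, and so it adds a constant in part 2. In part 3 the sample variance dominates, and the limit is the familiar one for a sample variance.

\begin{remark}
The proof uses (C1) only to obtain $R_n=o_p(n^{-1/2})$. The theorem therefore holds under this weaker condition.
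\end{remark}

\subsection{Power enhancement and varying distributions}

Following an idea of \cite{fan}, \cite{cgz} also proposed the statistic $V_n^*=V_n+\tau\sum_{i\in\D_2}\hat g^2(X_i)$ for a fixed $\tau>0$. Their limit for it follows from the same bound on $R_n$.

\begin{corollary}\label{corpower}
In the setting of part 1 (with $\delta=0$) or part 2 of Theorem \ref{thm},
\[
V_n^*\dto\chi^2(1)+(\sigma^{-2}_{Y|Z}+\tau)\E[\delta^2(X)].
\]
\end{corollary}

In high dimensional problems it is natural to let the law of $(X,Y)$, including the dimension of $X$, depend on $n$. We say that a random variable $U$, whose law may depend on $n$, satisfies the Lindeberg condition if
\begin{itemize}
\item[(L)] $\sup_n\E(U^2)<\infty$, and $\E[U^2I(|U|>t\sqrt n)]\to0$ for every $t>0$.
\end{itemize}
This is automatic for a fixed square integrable law, and also when $\E|U|^{2+\kappa}$ is bounded for some $\kappa>0$.

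\begin{corollary}\label{corvary}
Let the law of $(X,Y)$ depend on $n$. Suppose that $c_Y<\sigma^2_{Y|Z}<C_Y$ and (C1) hold with fixed positive constants and $\gamma>1/a$.
\begin{itemize}
\item[1.] If $g=\delta/\sqrt n$, where $\delta=0$ is allowed, and both $\epsilon$ and $\delta$ satisfy (L), then $V_n-\sigma^{-2}_{Y|Z}\E(\delta^2)\dto\chi^2(1)$.
\item[2.] If $g^2-\E(g^2)$ satisfies (L) and $\Var(g^2)\to v$, then $\sqrt n\{T_n-\E(g^2)\}\dto N(0,v)$.
\end{itemize}
\end{corollary}

Part 1 applies to every sequence of null distributions that obey the stated bounds and have bounded $(2+\kappa)$th moments of $\epsilon$. It thus gives the uniform size control that \cite{cgz} noted as a consequence of lemmas of \cite{shah}.

\begin{remark}
When the law varies, the bounds on $\sigma^2_{Y|Z}$ cannot replace (L). Let $Y$ be independent of $X$, equal to $n$ with probability $1/(n^2+1)$ and to $-1/n$ otherwise. Then $h=g=0$ and $\sigma^2_{Y|Z}=1$, and $\hat h=\hat g=0$ satisfy (C1). With probability tending to one, every response in $\D_2$ equals $-1/n$, and then $V_n=n$. Hence Theorem \ref{thm} has to be read either with fixed laws or with a condition such as (L).
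\end{remark}

\section{Special case: Conditional mean independence test}

When there is no $Z$, the null hypothesis in (\ref{hyp}) is $m(X)=\mu$, where $\mu=\E(Y)$. For an estimator $\hat m$ trained on $\D_1$, \cite{cgz} used
\[
T_{1n}=\frac1n\sum_{i\in\D_2}\{\hat m(X_i)-P_nY\}^2
\]
and normalized it by the variance $\hat\sigma_Y^2$ of all responses in $\D_1\cup\D_2$. Their Corollary 4.1 needs no separate analysis.

\begin{corollary}\label{corspecial}
Suppose that $\Var(Y)$ is bounded away from zero and infinity, and that $\E[\{\hat m(X)-m(X)\}^2]\le cn^{-\gamma a}$ with $\gamma a>1$. Then the three statements of Theorem \ref{thm} hold with $g=m-\mu$ and with $T_{1n}$, $n\hat\sigma_Y^{-2}T_{1n}$ and $\Var(Y)$ in place of $T_n$, $V_n$ and $\sigma^2_{Y|Z}$.
\end{corollary}

\section{Conclusion}

We have shown that the pMIT statistic is a sample variance plus a squared sample mean. Estimation changes the square root of each term by at most $R_n$, which the unbalanced split makes $o_p(n^{-1/2})$. The three limits of \cite{cgz} then follow from the law of large numbers and the central limit theorem. It would be interesting to know whether the quantile versions of the test that they suggest admit a similar identity.

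\appendix
\section{Supplementary materials: proofs}

The first two proofs together form the complete proof of the main theorem.

\begin{proof}[Proof of Proposition \ref{prop}]
The variance decomposition reads
\begin{equation}\label{pyth}
\|u\|_n^2=S_n^2(u)+(P_nu)^2 .
\end{equation}
For $u=\hat g-P_n\hat\eta$ we have $\|u\|_n^2=T_n$, $S_n(u)=S_n(\hat g)$ and $P_nu=-P_n\hat\epsilon$. This is (\ref{identity}).

By (\ref{pyth}), the seminorms $S_n(u)$ and $|P_nu|$ are at most $\|u\|_n$. The differences $\hat g-g$, $\hat\epsilon-\epsilon=(g-\hat g)+(h-\hat h)$ and $\hat\eta-\eta=h-\hat h$ all have norm at most $R_n$. Since $\hat\sigma_{Y|Z}=\|\hat\eta\|_n$, the triangle inequality gives the three bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $\D_2$ is independent of $\D_1$, (C1) gives $\E(R_n^2)\le4cn^{-\gamma a}=o(n^{-1})$. Thus $R_n=o_p(n^{-1/2})$, and under every hypothesis Proposition \ref{prop} yields
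\begin{equation}\label{master}
T_n=\{S_n(g)+o_p(n^{-1/2})\}^2+\{P_n\epsilon+o_p(n^{-1/2})\}^2,\qquad
\hat\sigma_{Y|Z}=\|g+\epsilon\|_n+o_p(1).
\end{equation}

\emph{Parts 1 and 2.} Here $g=\delta/\sqrt n$, with $\delta=0$ in part 1. By (\ref{moments}), $\delta$ and $\epsilon$ have mean zero, and $\sigma^2:=\E(\epsilon^2)=\lim\sigma^2_{Y|Z}$ lies in $[c_Y,C_Y]$. The law of large numbers and the central limit theorem give
\begin{equation}\label{classical}
S_n^2(\delta)\pto\E(\delta^2),\qquad \|\epsilon\|_n\pto\sigma,\qquad \sqrt n\,P_n\epsilon\dto N(0,\sigma^2).
\end{equation}
Also $\|g\|_n=O_p(n^{-1/2})$, so $\hat\sigma_{Y|Z}\pto\sigma$. By (\ref{master}) and Slutsky's theorem,
\[
V_n=\frac{\{S_n(\delta)+o_p(1)\}^2+\{\sqrt n\,P_n\epsilon+o_p(1)\}^2}{\sigma^2+o_p(1)}
\dto\frac{\E(\delta^2)}{\sigma^2}+\chi^2(1).
\]

\emph{Part 3.} By (\ref{moments}) and Markov's inequality, $S_n(g)=O_p(1)$, while $P_ng$ and $P_n\epsilon$ are $O_p(n^{-1/2})$. Hence (\ref{master}) and (\ref{pyth}) give
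\begin{equation}\label{fixed}
T_n=S_n^2(g)+o_p(n^{-1/2})=P_ng^2+o_p(n^{-1/2}).
\end{equation}
As $\E(g^4)<\infty$, the central limit theorem for $P_ng^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corpower}]
We have $\big|\|\hat g\|_n-\|g\|_n\big|\le R_n$. Therefore $V_n^*-V_n=\tau n\|\hat g\|_n^2=\tau\{\|\delta\|_n+o_p(1)\}^2\pto\tau\E(\delta^2)$, and Slutsky's theorem applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corvary}]
The derivations of (\ref{master}) and (\ref{fixed}) did not require a fixed law. Only the classical limit theorems have to be replaced. Let $U$ have mean zero and satisfy (L), with $\E(U^2)\to w$. The Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv} states that $\sqrt n\,P_nU\dto N(0,w)$. With $U=g^2-\E(g^2)$, this and (\ref{fixed}) prove part 2.

For the same class of $U$, truncate at $|U|=t\sqrt n$. The sample mean of the truncated $U^2$ has variance at most $t^2\E(U^2)$, so
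\[
\E\big|P_nU^2-\E(U^2)\big|\le t\{\E(U^2)\}^{1/2}+2\E[U^2I(|U|>t\sqrt n)].
\]
Letting $n\to\infty$ and then $t\to0$ gives $P_nU^2\pto w$, and hence $S_n^2(U)\pto w$. In part 1, every subsequence has a further subsequence along which $\E(\epsilon^2)$ and $\E(\delta^2)$ converge. Along it, (\ref{classical}) holds with these limits, and the proof of Theorem \ref{thm} gives $V_n-\sigma^{-2}_{Y|Z}\E(\delta^2)\dto\chi^2(1)$. The whole sequence therefore has this limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corspecial}]
Take $Z$ constant, $\hat h=h=\mu$ and $\hat g=\hat m-\mu$. The proof of Theorem \ref{thm} does not require these functions to be computable from the data. The constant $\mu$ cancels in $T_n$, so $T_n=T_{1n}$, and the error bounds in (C1) hold. In parts 1 and 2 we have $Y=\mu+\delta/\sqrt n+\epsilon$, so both $\hat\sigma_Y^2$ and $\hat\sigma^2_{Y|Z}$ converge in probability to $\E(\epsilon^2)>0$. The change of normalization thus leaves the limits unchanged.
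\end{proof}

\begin{thebibliography}{99}

\bibitem[Cai et al.(2025)]{cgz}
Cai, L., Guo, X., and Zhong, W. (2025), ``Test and Measure for Partial Mean Dependence Based on Machine Learning Methods,'' \emph{Journal of the American Statistical Association}, 120, 833--845. arXiv:2212.12874.

\bibitem[Dai et al.(2024)]{dai}
Dai, B., Shen, X., and Pan, W. (2024), ``Significance Tests of Feature Relevance for a Black-Box Learner,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, 35, 1898--1911.

\bibitem[Delgado and Gonz\'alez Manteiga(2001)]{delgado}
Delgado, M. A., and Gonz\'alez Manteiga, W. (2001), ``Significance Testing in Nonparametric Regression Based on the Bootstrap,'' \emph{The Annals of Statistics}, 29, 1469--1507.

\bibitem[Fan et al.(2015)]{fan}
Fan, J., Liao, Y., and Yao, J. (2015), ``Power Enhancement in High-Dimensional Cross-Sectional Tests,'' \emph{Econometrica}, 83, 1497--1541.

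\bibitem[Fan and Li(1996)]{fanli}
Fan, Y., and Li, Q. (1996), ``Consistent Model Specification Tests: Omitted Variables and Semiparametric Functional Forms,'' \emph{Econometrica}, 64, 865--890.

\bibitem[Lee and Zhang(2026)]{lee}
Lee, C. E., and Zhang, X. (2026), ``Testing Conditional Mean Independence,'' arXiv:2611.16227.

\bibitem[Lundborg et al.(2024)]{lundborg}
Lundborg, A. R., Kim, I., Shah, R. D., and Samworth, R. J. (2024), ``The Projected Covariance Measure for Assumption-Lean Variable Significance Testing,'' \emph{The Annals of Statistics}, 52, 2851--2878.

\bibitem[Morzywolek et al.(2025)]{morzywolek}
Morzywolek, P., Gilbert, P. B., and Luedtke, A. (2025), ``Inference on Variable Importance for Treatment Effect Heterogeneity: Shapley Values and Beyond,'' arXiv:2510.18843.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R. D., and Peters, J. (2020), ``The Hardness of Conditional Independence Testing and the Generalised Covariance Measure,'' \emph{The Annals of Statistics}, 48, 1514--1538.

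\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Williamson et al.(2023)]{williamson}
Williamson, B. D., Gilbert, P. B., Simon, N. R., and Carone, M. (2023), ``A General Framework for Inference on Algorithm-Agnostic Variable Importance,'' \emph{Journal of the American Statistical Association}, 118, 1645--1658.

\bibitem[Zhang et al.(2025)]{zhang}
Zhang, Y., Huang, L., Yang, Y., and Shao, X. (2025), ``Testing Conditional Mean Independence Using Generative Neural Networks,'' \emph{Proceedings of the 42nd International Conference on Machine Learning}, PMLR 267, 75067--75096.

\end{thebibliography}

\end{document}
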